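# Sure Screening of Deep MEG Sources Behind Normally Oriented Cortical Currents in a Spherical Head

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep brain sources have to be located through a cortex that is itself active. In electroencephalography (EEG), currents normal to a closed cortex can imitate any source inside it. We show that magnetoencephalography (MEG) is different. We take a spherical head, a growing number of radial sensors filling a cap, and cortical currents normal to a smooth closed surface. These currents need not be sparse or uncorrelated. We construct an infinite-dimensional family of limiting filters that cancel all of them. The filters isolate any number of tangential deep dipoles in almost every position if and only if the cortex is not a surface of revolution about an axis through the center of the head. For a Baire-generic cortex, the field splits uniquely into a cortical part and a deep part. For such a cortex, under a mild sampling condition, the diagonally loaded minimum-variance beamformer consistently estimates the number, locations and tangential orientations of deep dipoles without using the cortical shape, provided that no dipole is linearly determined by the remaining activity. It also recovers the powers and time-courses of those dipoles that are uncorrelated with the rest. The errors fall faster than every power of $1/\log N$, where $N$ is an effective number of sensors. For time-courses and smooth cortices, no estimator improves on this statement.

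Keywords: MEG neuroimaging, beamforming, subcortical sources, sure screening, identifiability

## 1. Introduction

Consider an array of $n$ sensors whose output follows the model

$$\mathbf Y(t)=\sum_{k=1}^q\mathbf x(r_k,\eta_k)\beta_k(t)+\mathbf Z(t)+\varepsilon(t),\qquad \mathbf Z(t)=\int_\Sigma \mathbf x(r,\nu(r))\,\mu(dr,t).\tag{1}$$

Here $\mathbf x(r,\eta)$ is the response to a unit current dipole at $r$ with orientation $\eta$, and $\varepsilon(t)$ is sensor noise. The cortex is a closed surface $\Sigma$ with outward normal $\nu$. Its current $\mu$ flows along the normal, as in the standard anatomical model (Dale and Sereno, 1993). The points $r_1,\dots,r_q$ lie in the region $\Omega$ enclosed by $\Sigma$. We want to recover these deep sources from $J$ time samples when $\mu$ is an infinite-dimensional nuisance.

A common tool is the minimum-variance beamformer (van Veen et al., 1997; Robinson and Vrba, 1998), which has been used to search for hippocampal activity (Quraan et al., 2011). Zhang et al. (2014) and Zhang and Liu (2015) studied its consistency for finitely many sources as $n$ and $J$ grow. Zhang (2015) proved a sure screening property, in the sense of Fan and Lv (2008), for two uncorrelated sources when $n^2\log n=o(J)$. He asked when interference between sources makes a beamformer break down. These theories have no distributed term $\mathbf Z$, although in a living brain the interference surrounds a deep target.

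There are reasons to expect a breakdown in that case. In EEG, a normal layer on $\Sigma$ reproduces the potential of any enclosed source exactly (Helmholtz, 1853). MEG in a spherical head has a very large null space (Fokas et al., 2004). The uniqueness theorems of Cabo et al. (2001) and Fabian and de Groot (2019) for potential fields exclude nested source regions. Krishnaswamy et al. (2017) found numerically that unrestricted cortical currents can explain subcortical fields, and they separated the two by assuming cortical sparsity. Two questions therefore arise. Is the deep part of (1) identifiable from MEG without sparsity? If so, does a beamformer find it?

We answer both questions for a spherical head with radial sensors filling a cap. Our starting point is that a harmonic function in $\Omega$ whose boundary values depend only on $|r|$ defines a filter that is blind to the whole cortex. We prove the following.

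1. The blind filters isolate tangential dipoles at almost all locations exactly when $\Sigma$ has no axis of revolution through the center (Theorem 3.1).
2. For a Baire-generic smooth $\Sigma$, no nonzero field of a deep source, focal or distributed, is also the field of a normal cortical current (Theorem 3.2).
3. For such a $\Sigma$, a loaded beamformer has the sure screening property and finds $q$ (Theorems 3.3 and 3.4). This needs convergent sample moments, and no deep source may be linearly determined by the other activity. No relation between $n$ and $J$ is needed.
4. The resulting rate for time-courses cannot be improved over smooth surfaces (Theorem 3.5).

For dipoles, the identifiability results extend to layered heads of any shape when EEG is recorded together with MEG (Corollary 3.1). To our knowledge, the blind filters and these consequences are new. The classical tools behind the proofs are credited where they are used.

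Sections 2 and 4 describe the procedure, and Section 3 states the theory. Section 5 gives examples and Section 6 discusses the limitations. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation of sensor covariance matrix

The head is a spherically symmetric conductor centered at the origin. The sensors measure the radial magnetic field at points $s_1,\dots,s_n$ of the unit sphere, outside the head. In suitable units (Sarvas, 1987),

$$x_i(r,\eta)=(r\times\eta)\cdot\nabla_r|s_i-r|^{-1}.\tag{2}$$

Radial dipoles are silent. We therefore take the $r_k$ to be distinct and nonzero, with $|\eta_k|=1$ and $\eta_k\perp r_k$. Write $\theta_k=(r_k,\eta_k)$ and $\gamma_k=\operatorname{var}\beta_k(t)$. These quantities and $q\ge1$ are fixed.

**Condition (C1):** $\Sigma$ is a connected closed $C^\infty$ surface inside the head. Every point of a fixed open cap $H$ of the unit sphere is within $O(n^{-1/2})$ of a sensor.

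We also allow the cortex to have a thickness and an orientation error of size $\delta\ge0$, which may depend on $n$. Let $\mathcal B_\delta$ be the set of pairs $(r,\eta)$ with $r\in\bar\Omega$, $|\eta|=1$ and $|r-y|+|\eta-\nu(y)|\le\delta$ for some $y\in\Sigma$. Model (1) is the case $\delta=0$.

**Condition (C2):** All processes are centered and jointly second-order stationary. There are positive constants $\sigma_0,\sigma_1,\kappa,\gamma_*$ such that:

(a) $\varepsilon(t)$ is uncorrelated with the $\beta_k(t)$ and $\mathbf Z(t)$, and $\sigma_0^2I\preceq\operatorname{cov}\varepsilon(t)\preceq\sigma_1^2I$;

(b) $\operatorname{var}(w^T\mathbf Z(t))\le\kappa\sup_{\theta\in\mathcal B_\delta}(w^T\mathbf x(\theta))^2$ for every $w\in\mathbb R^n$;

(c) each $\beta_k(t)$ has residual variance at least $\gamma_*$ after linear regression on $\mathbf Z(t)$ and the other $\beta_j(t)$.

Part (b) covers spatial white noise of any finite intensity on $\Sigma$. It also covers every random measure $\mu$ whose total variation has a finite second moment, whatever its correlations.

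Let $C=\operatorname{cov}\mathbf Y(t)$. For a loading $\lambda\ge0$, put

$$\hat C=\frac1J\sum_{j=1}^J\mathbf Y(t_j)\mathbf Y(t_j)^T,\qquad \hat C_\lambda=\hat C+\lambda I,\qquad N=\frac n{1+\lambda}.$$

We call $N$ the effective number of sensors.

### 2.2. Power index

The scanning region $\Xi$ is a fixed compact subset of $\Omega\setminus\{0\}$ that contains the $r_k$. Let $\Theta=\{(r,\eta):r\in\Xi,\ |\eta|=1,\ \eta\perp r\}$. For $\theta\in\Theta$, the beamformer power is

$$\hat P(\theta)=\min\{w^T\hat C_\lambda w:\ w^T\mathbf x(\theta)=1\}=\frac1{\mathbf x(\theta)^T\hat C_\lambda^{-1}\mathbf x(\theta)},$$

and $\hat w(\theta)$ is the minimizing weight. We screen with this power itself, rather than with the noise-normalized index of Zhang (2015). The selected set is

$$D_n=\{r\in\Xi:\ \max_\eta\hat P(r,\eta)\ge h_n\}.$$

Link two points of $D_n$ when they are within a distance $b_n$, and let $\hat q$ be the number of resulting clusters. Let $\hat\theta_k=(\hat r_k,\hat\eta_k)$ maximize $\hat P$ over the $k$-th cluster, and set

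$$\hat\gamma_k=\hat P(\hat\theta_k),\qquad\hat\beta_k(t)=\hat w(\hat\theta_k)^T\mathbf Y(t).$$

Apart from the requirement $\Xi\subset\Omega$, the procedure makes no use of $\Sigma$.

## 3. Filter theory

### 3.1. Reparametrization

A weight vector $w$ defines the function $u_w(r)=\sum_iw_i|s_i-r|^{-1}$, which is harmonic in the unit ball. By (2), the gain of the filter at $\theta=(r,\eta)$ is

$$w^T\mathbf x(\theta)=L_\theta u_w,\qquad\text{where } L_\theta u=(r\times\eta)\cdot\nabla u(r).$$

We may therefore think of harmonic functions as filters. Define

$$\mathcal N=\{u\in C^\infty(\bar\Omega):\ \Delta u=0,\ \ u=f(|r|^2)\text{ on }\Sigma\text{ for some polynomial }f\}.$$

This space is infinite-dimensional unless $\Sigma$ is a sphere centered at the origin. At a point $y\in\Sigma$, the vector $y\times\nu(y)$ is tangent both to $\Sigma$ and to the centered sphere through $y$. Hence

$$L_{(y,\nu(y))}u=0\qquad\text{for all }y\in\Sigma,\ u\in\mathcal N.\tag{3}$$

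The filters in $\mathcal N$ are thus blind to the cortex. The main issue is how much they see inside it.

### 3.2. Identifiability

Call $\Sigma$ *axial* if it is invariant under all rotations about some line through the origin.

**Theorem 3.1.** *Let $\Sigma$ be a connected closed smooth surface, and let $q\ge1$. The map*

$$\mathcal N\to r_1^\perp\times\dots\times r_q^\perp,\qquad u\mapsto\big(r_k\times\nabla u(r_k)\big)_{k\le q},$$

*is onto for almost every $(r_1,\dots,r_q)\in\Omega^q$ if and only if $\Sigma$ is not axial.*

Surjectivity means that some filter passes any chosen tangential component of one dipole, while it cancels all other components and the entire cortex.

Most surfaces have a much stronger property. Call $\Sigma$ *transparent* if every harmonic polynomial is a locally uniform limit in $\Omega$ of members of $\mathcal N$. For localization we need only the following consequence, in which $d(\theta)=\min_{k,\pm}(|r-r_k|+|\eta\pm\eta_k|)$.

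**Condition (C3):** There are $u_1,\dots,u_q\in\mathcal N$, finitely many $v_i\in\mathcal N$, and $c>0$ such that

$$L_{\theta_j}u_k=I(j=k),\qquad L_{\theta_k}v_i=0,\qquad\max_i|L_\theta v_i|\ge c\,d(\theta)\quad(\theta\in\Theta).$$

Give the connected closed smooth surfaces in the head the $C^\infty$ topology. Nearby surfaces are normal graphs over one another, so this space is locally Fréchet and hence a Baire space.

**Theorem 3.2.**

*(i) The transparent surfaces form a dense $G_\delta$ set.*

*(ii) Let $\Sigma$ be transparent. Let $\mu$ be a finite signed measure on $\Sigma$, and let $\mathbf j$ be a finite vector measure with compact support in $\Omega$. If the currents $\mu\nu$ and $\mathbf j$ have the same radial field on $H$, then both radial fields vanish on the whole unit sphere.*

*(iii) A transparent surface satisfies (C3) for every $q$, every configuration $\theta_1,\dots,\theta_q$ and every $\Xi$. For a fixed configuration and a fixed $\Xi$, (C3) holds on an open dense subset of the surfaces that enclose $\Xi$.*

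**Remark 3.1.** Real-analytic surfaces are dense, so (C3) also holds on an open dense subset of them. For any surface that is not axial, Theorem 3.1 gives (C3) at almost all locations when these are known, that is, when $\Xi=\{r_1,\dots,r_q\}$.

The spherical shape of the head can be dropped if EEG is added.

**Corollary 3.1.** *Let the head consist of layers of constant conductivity bounded by nested connected smooth surfaces, with $\bar\Omega$ inside the innermost one. Suppose that the scalp potential and the exterior magnetic field are both known. Suppose also that the current consists of finitely many dipoles in $\Omega$ and an unknown normal current on $\Sigma$.*

*(i) If $\Sigma$ is not a sphere, then for almost all given locations the full dipole moments are determined.*

*(ii) For $\Sigma$ in a dense $G_\delta$ set, the number, locations and full moments of the dipoles are always determined.*

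### 3.3. Convergence of sensor covariance estimator

**Condition (C4):** The sample second moments of the entries of $(\mathbf Y,\beta_1,\dots,\beta_q)$ have mean squared errors $O(1/J)$, uniformly over the entries. Moreover, $N\to\infty$ and $N^2/J\to0$.

The first part holds under geometric strong mixing with uniformly bounded moments of some order above four. The second part is a choice of loading (see Section 4).

Summing the entrywise errors gives $\|\hat C-C\|=O_p(n/\sqrt J)=o_p(1+\lambda)$. So the event $\mathcal A_n=\{\|\hat C-C\|\le(\sigma_0^2+\lambda)/2\}$ has probability tending to one. Write $\mathbf S=\mathbf Y-\varepsilon$. On $\mathcal A_n$ the matrix $\hat C_\lambda$ is positive definite, and for all $w$,

$$\operatorname{var}(w^T\mathbf S)\le w^T\hat C_\lambda w\le\operatorname{var}(w^T\mathbf S)+2(\sigma_1^2+\lambda)|w|^2.\tag{4}$$

### 3.4. Bounds for filtering errors

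Fix any $m>0$ and set

$$e_n=\delta+(\log N)^{-m}.$$

If $\Sigma$ is real-analytic, the next two theorems also hold with $e_n=\delta+N^{-\alpha}$, for some $\alpha>0$ that depends on $\Sigma$, $H$, $\Xi$ and the $\theta_k$.

**Theorem 3.3.** *Assume (C1), (C2) and (C4), and let $0<h_n\le\gamma_*$.*

*(i) With probability tending to one, $D_n$ contains every $r_k$. If $\Sigma$ is not axial and $e_n^2/h_n\to0$, then the volume of $D_n$ tends to zero in probability.*

*(ii) If (C3) holds, there is a constant $A$, independent of $n,J,\lambda,\delta$ and $h_n$, such that*

$$P\Big(\{r_1,\dots,r_q\}\subseteq D_n\subseteq\bigcup_{k}\{r:|r-r_k|\le Ae_n/\sqrt{h_n}\}\Big)\to1.$$

**Theorem 3.4.** *Assume (C1)–(C4). Let $0<h_n\le\gamma_*$, $b_n\to0$ and $e_n/\sqrt{h_n}=o(b_n)$. Then $P(\hat q=q)\to1$. After relabeling and choosing the signs of the $\hat\eta_k$,*

$$|\hat r_k-r_k|+|\hat\eta_k-\eta_k|=O_p(e_n).$$

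*If in addition $\beta_k(t)$ is uncorrelated with $\mathbf Z(t)$ and the other $\beta_j(t)$, then*

$$|\hat\gamma_k-\gamma_k|=O_p(e_n),\qquad\frac1J\sum_{j=1}^J\big(\hat\beta_k(t_j)-\beta_k(t_j)\big)^2=O_p(e_n).$$

**Remark 3.2.** Theorem 3.3(ii) allows a fixed $\delta>0$. With a fixed threshold, a cortical sheet of thickness $\delta$ whose currents are tilted by $\delta$ leaves a limiting localization error of order $\delta$.

When $\delta=\lambda=0$, the errors above are smaller than every power of $1/\log n$. The next result shows that smoothness alone gives nothing more.

**Theorem 3.5.** *Assume (C1) with $q=1$. Let $\beta_1$, $\mu$ and $\varepsilon$ be Gaussian, mutually independent and independent over time, where $\mu$ is unit white noise on $\Sigma$ and $\operatorname{cov}\varepsilon=I$. Let $R_n(\Sigma)$ be the least mean squared error of any estimator of $\beta_1(t)$ when $\Sigma$, $\theta_1$ and all covariances are known. Let $a_n>0$ satisfy $a_n(\log n)^m\to0$ for every $m$. Then*

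$$\limsup_{n\to\infty}R_n(\Sigma)/a_n=\infty$$

*for a dense $G_\delta$ set of the surfaces that enclose $r_1$.*

## 4. Choice of threshold in mapping

The tuning constants can be chosen without knowing $\Sigma$, $q$ or the source powers. Take

$$\lambda=nJ^{-1/3},\qquad h_n=b_n=1/\log N.$$

Then $N$ has the order of $\min(n,J^{1/3})$, so the second part of (C4) holds whenever $n$ and $J$ both tend to infinity.

Suppose that $\delta=o((\log N)^{-3/2})$, which includes model (1). For any $m\ge2$ we have $e_n/\sqrt{h_n}=o(b_n)$, and $h_n\le\gamma_*$ for large $N$. Theorem 3.4 therefore applies under its remaining conditions. In particular, $\hat q$ consistently estimates the number of deep sources. If $n^2=o(J)$, one may also take $\lambda=0$.

## 5. Examples

### 5.1. An explicit blind filter

Let $\Sigma=\{r:r^TMr=1\}$ be an ellipsoid with three different axes. The function $u(r)=r^TMr-\frac13(\operatorname{tr}M)|r|^2$ belongs to $\mathcal N$, and

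$$L_{(r,\eta)}u=2(r\times\eta)\cdot Mr.$$

This vanishes for cortical dipoles, because $Mr$ is normal to $\Sigma$. It is nonzero for almost every deep dipole. Since

$$\int_{|s|=1}u(s)|s-r|^{-1}ds=\tfrac{4\pi}5u(r),$$

the filter is a single quadrupole moment of the measured field.

Theorems 3.1 and 3.3(i) apply to this surface. It is not transparent, however. Every member of $\mathcal N$ is even in each principal coordinate, so these filters cannot tell a dipole from its mirror images.

### 5.2. Two cases of complete masking

Let $\Sigma$ be a sphere of radius $R$ with center $c\ne0$, which is an axial surface. Then $L_{(y,\nu(y))}u=R^{-1}(c\times y)\cdot\nabla u(y)$, and the right side is harmonic in $y$. By Poisson's formula, $(c\times r)\cdot\nabla u(r)$ is an integral of cortical gains against a smooth density. Hence a normal cortical current reproduces exactly any off-axis deep dipole that points within the plane through $0$, $c$ and $r$. So the masking in the axial case can be real, and is not only a defect of $\mathcal N$.

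For EEG, with constant conductivity near $\bar\Omega$, the gain of any electrode combination is $\eta\cdot\nabla u(r)$ for a harmonic $u$. The Neumann function of $\Omega$ gives

$$\eta\cdot\nabla u(r)=\int_\Sigma\mu\,\partial_\nu u,$$

where the smooth density $\mu$ does not depend on $u$. Every deep dipole is therefore masked, whatever the shape of $\Sigma$. This is the classical equivalent layer.

## 6. Discussion and conclusion

An enclosing layer of normal currents hides everything from EEG, but in a spherical head it generically hides nothing that MEG could otherwise see. The cortical gain differentiates a filter only along the curves in which $\Sigma$ meets the centered spheres. One free function of the radius survives, and the asymmetry of the cortex carries it into the interior. The beamformer exploits this through variance minimization alone.

There is no conflict with the observation that cortical lead fields can span the whole sensor space for a finite $n$. Under (C3), Lemma 6.1 below implies that the cortical current needed to imitate one of the deep dipoles grows without bound with $n$.

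The results have several limits. They are asymptotic, and their constants depend on the cortex and may be large. We have not evaluated them on anatomical data. Genericity is meant in the sense of Baire, and the error bounds need a spherical head. Computing $\mathcal N$ for a given brain takes only Dirichlet problems with boundary data $|r|^{2k}$, so the practical size of the effect can be examined directly.

## Appendix

The symbol $\lesssim$ hides constants that are independent of $n,J,\lambda,\delta$ and $h_n$. We write $\tau=|r|^2/2$, and $\mathcal Pg$ for the harmonic function in $\Omega$ with boundary values $g$. Both $\Omega$ and the exterior $\mathbb R^3\setminus\bar\Omega$ are connected.

For a finite vector measure $\mathbf m$ on $\bar\Omega$, define

$$U(s)=\int\nabla_r|s-r|^{-1}\cdot d\mathbf m(r).$$

This function is harmonic in the exterior and vanishes at infinity. If $u\in C^\infty(\bar\Omega)$ is harmonic and $\tilde u\in C_c^\infty(\mathbb R^3)$ extends it, then Newton's representation of $\tilde u$ gives

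$$\int\nabla u\cdot d\mathbf m=-\frac1{4\pi}\int_{\mathbb R^3\setminus\bar\Omega}U\,\Delta\tilde u.\tag{5}$$

Besides standard elliptic regularity and unique continuation, we use two published facts.

**(F1)** (Vessella, 1999.) Let $G$ be a sphere or a connected open subset of $\mathbb R^3$. Let $K\subset G$ be compact and let $H'\subset G$ be open and nonempty. Functions that are holomorphic and bounded by a fixed constant on a fixed complex neighborhood of $G$ satisfy $\sup_K|f|\lesssim\|f\|_{L^2(H')}^{\alpha}$ for some $\alpha>0$.

**(F2)** (See Lee and Uhlmann, 1989.) The map $g\mapsto\partial_\nu\mathcal Pg$ is a classical pseudodifferential operator with principal symbol $|\xi|$. Consequently, if $a$ is smooth and $\nabla_\Sigma\tau\ne0$ on its support, then uniformly on $\Sigma$ as $k\to\infty$,

$$\partial_\nu\mathcal P(ae^{ik\tau})=k|\nabla_\Sigma\tau|ae^{ik\tau}+O(1).$$

The first lemma realizes the blind filters with finitely many sensors. Its proof follows the duality method for quantitative Runge approximation (compare Rüland and Salo, 2019).

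**Lemma 6.1.** *Assume (C1) and $N\ge2$. For each $u\in\mathcal N$ and $m>0$, there is a weight $w=w(u)$ with*

$$\sup_{\bar\Omega}|\nabla(u_w-u)|+(1+\lambda)^{1/2}|w|\lesssim(\log N)^{-m}.$$

*If $\Sigma$ is real-analytic, the right side can be replaced by $N^{-\alpha}$ for some $\alpha>0$.*

**Proof.** By the Hahn–Banach theorem, the infimum of the left side over $w$ equals the supremum of $\int\nabla u\cdot d\mathbf m$ over measures of total variation at most one that satisfy $\sum_iU(s_i)^2\le1+\lambda$. Fix such a measure.

The function $U$ is uniformly Lipschitz on the unit sphere. Divide $H$ into cells according to the nearest sensor. Each cell has diameter $O(n^{-1/2})$ and area $O(1/n)$, so

$$\|U\|^2_{L^2(H)}\lesssim\frac1n\sum_iU(s_i)^2+\frac1n\lesssim\frac1N.$$

Near any compact subset of the exterior, the formula for $U$ gives a uniformly bounded holomorphic extension. Apply (F1) on the unit sphere, then the maximum principle on $\{|s|\ge1\}$, and then (F1) in the exterior. For every compact subset $K$ of the exterior, we obtain $\alpha_K>0$ with

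$$\sup_K|U|\lesssim N^{-\alpha_K}.\tag{6}$$

If $\Sigma$ is analytic, then $u$ has analytic boundary values and extends harmonically across $\Sigma$. We can choose $\tilde u$ so that $\Delta\tilde u$ is supported away from $\bar\Omega$. Now (5) and (6) give the bound $N^{-\alpha}$.

In the smooth case, fix $\rho>0$ such that every point of $\Sigma$ has an exterior tangent ball of radius $\rho$. Let $y$ be an exterior point at distance $d\le\rho/4$ from $\Sigma$, and let $B(z,\rho)$ be the tangent ball at the nearest point of $\Sigma$. Put $I(a)=\|U\|_{L^2(B(z,a))}$. Expansion in spherical harmonics shows that $\log I(a)$ is convex in $\log a$.

We have $I(\rho/2)\lesssim N^{-\alpha}$ by (6), uniformly in $z$. We also have $I(\rho-d/4)\lesssim d^{-2}$ from the formula for $U$. Convexity gives $I(\rho-d/2)\lesssim d^{-2}N^{-cd}$ for some $c>0$. The mean value property on $B(y,d/2)$ then yields

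$$|U(y)|\lesssim d^{-4}N^{-cd}.$$

Since $\Delta\tilde u$ is smooth and vanishes on $\bar\Omega$, we have $|\Delta\tilde u(y)|\lesssim d^{m+4}$. Near $\Sigma$, the integrand in (5) is therefore $\lesssim d^mN^{-cd}\lesssim(\log N)^{-m}$. Elsewhere (6) applies. ∎

The next lemma is close in spirit to Levi-Civita's (1899) classification of potentials that depend on two coordinates. We give a direct proof.

**Lemma 6.2.** *Let $\mathcal N'$ be an infinite-dimensional subspace of $\mathcal N$. If $r\cdot(\nabla u\times\nabla v)\equiv0$ in $\Omega$ for all $u,v\in\mathcal N'$, then $\Sigma$ is axial.*

**Proof.** A harmonic function with $r\times\nabla u\equiv0$ is a combination of $1$ and $1/|r|$. So we can fix $u\in\mathcal N'$ such that

$$X=r\times\nabla u=\nabla\tau\times\nabla u$$

is not identically zero. Being analytic, $X$ vanishes on no open subset of $\Omega$. Choose a small coordinate box, with coordinates $(\tau,u,\psi)$, on which $X\ne0$. The $\psi$-lines are the integral curves of $X$. By hypothesis, each $v\in\mathcal N'$ has the form $V(\tau,u)$ on the box.

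*Step 1: the functions $a=r\cdot\nabla u$ and $b=|\nabla u|^2$ do not depend on $\psi$.* The equation $\Delta v=0$ and its $\psi$-derivative read

$$2\tau V_{\tau\tau}+2aV_{\tau u}+bV_{uu}+3V_\tau=0,\qquad 2a_\psi V_{\tau u}+b_\psi V_{uu}=0.$$

Suppose that $(a_\psi,b_\psi)\ne0$ at some point, and fix $\psi$ at its value there. The first equation has a positive definite principal symbol, because $\nabla\tau$ and $\nabla u$ are independent. The symbol of the second is a nonzero product of real linear forms. The two symbols are therefore coprime, and their products with linear forms span all binary cubic forms.

Differentiating both equations once in $\tau$ and once in $u$ thus expresses all third derivatives of $V$ linearly through lower derivatives. Near the point, $V$ is then determined by its derivatives of order at most two at the point. Since $v$ is analytic in $\Omega$, this forces $\dim\mathcal N'\le6$, a contradiction.

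*Step 2: the integral curves of $X$ are circular arcs.* We have $|X|^2=2\tau b-a^2$, and harmonicity gives $\operatorname{curl}X=-\nabla(u+a)$. By Step 1, both $\nabla|X|^2$ and $\operatorname{curl}X$ are combinations of $r$ and $\nabla u$ whose coefficients depend only on $(\tau,u)$. In particular, $X\cdot\operatorname{curl}X=0$. We also have

$$X\times r=2\tau\nabla u-ar,\qquad X\times\nabla u=a\nabla u-br.$$

It follows that

$$(X\cdot\nabla)X=\tfrac12\nabla|X|^2-X\times\operatorname{curl}X=c_1r+c_2\,X\times r,$$

where $c_1$ and $c_2$ depend only on $(\tau,u)$.

Define $\omega=(r\times X)/(2\tau)-c_2r$. Then $X=\omega\times r$ and

$$(X\cdot\nabla)\omega=\frac{c_2}{2\tau}\,r\times(X\times r)-c_2X=0.$$

So $\omega=\omega(\tau,u)\ne0$, and each $\psi$-line is a circular arc about the axis $\omega$. Along such an arc, the vectors $X$ span the plane $\omega^\perp$.

*Step 3: the axis is fixed.* We have $0=\operatorname{div}X=\omega_u\cdot X$. Since $\omega_u$ is constant along each arc, it is parallel to $\omega$. Next,

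$$\operatorname{curl}X=2\omega+r\times(\omega_\tau\times r)+\nabla u\times(\omega_u\times r).$$

Here $\omega_u\times r$ is parallel to $X$. Taking the inner product with $X$ gives $0=2\tau\,\omega_\tau\cdot X$, so $\omega_\tau$ is also parallel to $\omega$. Thus $\omega$ has a constant direction $e$ on the box. It follows that $(e\times r)\cdot\nabla u=0$ on the box, and hence on $\bar\Omega$ by analyticity.

*Step 4: the surface is invariant.* Both $X$ and $e\times r$ are orthogonal to $r$ and $\nabla u$, so they are parallel wherever $X\ne0$. By (3), $X\cdot\nu=0$ on $\Sigma$. If $(e\times r)\cdot\nu\ne0$ on some patch of $\Sigma$, then $X=0$ on that patch. Small rotations about $e$ in one of the two senses sweep the patch over an open subset of $\Omega$. They preserve $|X|$, because they preserve $u$. So $X$ would vanish on an open set, which is impossible. Therefore $e\times r$ is everywhere tangent to $\Sigma$, and $\Sigma$ is axial. ∎

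**Lemma 6.3.** *Let $\Sigma$ be transparent, and let $y_1,\dots,y_p\in\Omega$ be distinct. Suppose that*

$$Tu=\sum_j\{a_j\cdot\nabla u(y_j)+\operatorname{tr}(B_j\nabla^2u(y_j))\}$$

*vanishes on $\mathcal N$, where the $B_j$ are symmetric matrices. Then every $B_j$ is a multiple of $I$ and every $a_j$ is zero.*

**Proof.** Locally uniform convergence of harmonic functions implies convergence of their derivatives, so $T$ vanishes on harmonic polynomials. Hence $T|s-\cdot|^{-1}=0$ for large $|s|$, and by analyticity for all $s$ other than the $y_j$. The singularity of order $|s-y_j|^{-3}$ vanishes only if $B_j$ is a multiple of $I$. The singularity of order $|s-y_j|^{-2}$ then vanishes only if $a_j=0$. ∎

**Proof of Theorem 3.1.** If $\Sigma$ is axial with axis $e$, then every $u\in\mathcal N$ is invariant under the rotations, by uniqueness in the Dirichlet problem. Off the axis, $r\times\nabla u$ is then parallel to $e\times r$, so the map is not onto.

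Suppose that $\Sigma$ is not axial. For any $r_1,\dots,r_q$, where $q\ge0$, the kernel $\mathcal N'$ of the map has finite codimension in $\mathcal N$ and so is infinite-dimensional. By Lemma 6.2 there are $u,v\in\mathcal N'$ such that

$$\mathcal Z=\{r\in\Omega:\ r\cdot(\nabla u\times\nabla v)=0\}\tag{7}$$

is not all of $\Omega$. As the zero set of an analytic function, $\mathcal Z$ is relatively closed and has measure zero.

For $r\notin\mathcal Z$, the vectors $r\times\nabla u$ and $r\times\nabla v$ span $r^\perp$. So if the map is onto for $(r_1,\dots,r_q)$, it is onto for $(r_1,\dots,r_q,r)$. Among tuples of nonzero points, surjectivity is an open condition. Induction on $q$ and Fubini's theorem complete the proof. ∎

**Proof of Theorem 3.2.** *Part (i).* For a harmonic polynomial $p$ with rational coefficients and an integer $j\ge1$, let $\mathcal U_{p,j}$ be the set of surfaces for which some $u\in\mathcal N$ satisfies $|u-p|<1/j$ on

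$$K_j=\{r\in\Omega:\operatorname{dist}(r,\Sigma)\ge1/j\}.$$

The transparent surfaces are the intersection of these sets. By Weierstrass's theorem and the maximum principle, $\mathcal U_{p,j}$ is unchanged if $f$ is allowed to be any continuous function in the definition of $\mathcal N$.

For a fixed $f$, the Dirichlet solution depends continuously on the surface, locally uniformly. Also, any neighborhood of $K_j$ contains the corresponding sets of all nearby surfaces. So $\mathcal U_{p,j}$ is open, and it remains to prove that it is dense. We use an oscillatory form of Hadamard's boundary variation (see Henry, 2005, for the general method).

We may assume that $\tau$ is not constant on $\Sigma$. By Sard's theorem and compactness, $\tau(\Sigma)$ contains an open interval of regular values. Take a smooth function $\chi$ with compact support in that interval and equal to one on an open subinterval. Let $\Gamma\subset\Sigma$ be the preimage of the subinterval.

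Let $K\subset\Omega$ be a compact neighborhood of $K_j$. We claim that $p$ can be approximated uniformly on $K$ by functions $\mathcal Pg$ with real $g\in C_c^\infty(\Gamma)$. Suppose that a measure on $K$ annihilates all these functions. Its Green potential then has zero Cauchy data on $\Gamma$, so it vanishes in a connected collar of $\Sigma$. Its normal derivative thus vanishes on all of $\Sigma$, and the measure annihilates $p$. This proves the claim. Fix such a $g$ with $|\mathcal Pg-p|<1/(2j)$ on $K$.

Put $a=2g/|\nabla_\Sigma\tau|$, extended by zero, and fix a constant $a_0>\max|a|$ and an integer $l\ge3$. For large $k$, set $\epsilon=k^{-l}$ and define

$$\varphi_k=\epsilon(a_0+a\cos k\tau),\qquad\Sigma_k=\{y-\varphi_k(y)\nu(y):y\in\Sigma\}.$$

These surfaces lie in $\Omega$ and converge to $\Sigma$ in $C^{l-1}$. Let $f_k=\chi(\tau)e^{ik\tau}$, regarded as a function on $\mathbb R^3$. Let $u_k=\mathcal Pf_k$, and let $u_k'$ be the harmonic function inside $\Sigma_k$ that equals $f_k$ on $\Sigma_k$.

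By (F2), on $\Sigma$,

$$\partial_\nu(u_k-f_k)=k\,\zeta f_k+O(1),\qquad\zeta=|\nabla_\Sigma\tau|-i\,\partial_\nu\tau.$$

The function $u_k-f_k$ vanishes on $\Sigma$, and Schauder estimates bound its $C^2(\bar\Omega)$ norm by $O(k^3)$. Taylor's formula at the point $y-\varphi_k(y)\nu(y)$ of $\Sigma_k$ therefore gives

$$\frac{u_k'-u_k}{\epsilon k}=G_k(y)+O(k^{-1}+\epsilon k^2),$$

where

$$G_k=(a_0+a\cos k\tau)\zeta f_k=\tfrac12a\zeta+a_0\chi(\tau)\zeta e^{ik\tau}+\tfrac12a\zeta e^{2ik\tau}.$$

The gradient of $\mathcal PG_k$ is $O(k^2)$ on $\bar\Omega$. So at the same point, $\mathcal PG_k$ equals $G_k(y)+O(\epsilon k^2)$. By the maximum principle,

$$\frac{u_k'-u_k}{\epsilon k}=\mathcal PG_k+o(1)\qquad\text{uniformly inside }\Sigma_k.$$

For $r\in K$, the Poisson kernel is uniformly smooth in its boundary variable. Since $\nabla_\Sigma\tau\ne0$ on the support of $\chi(\tau)$, repeated integration by parts shows that $u_k$ decays on $K$ faster than every power of $k$. The same holds for the extensions of the two oscillating terms of $G_k$. Hence, uniformly on $K$,

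$$\frac{\operatorname{Re}u_k'}{\epsilon k}\to\mathcal P\big(\tfrac12a\operatorname{Re}\zeta\big)=\mathcal Pg.$$

On $\Sigma_k$, the left side is a function of $|r|^2$ alone. So $\Sigma_k\in\mathcal U_{p,j}$ for large $k$. As $l$ is arbitrary, $\mathcal U_{p,j}$ is dense, and Baire's theorem gives (i).

*Part (ii).* Take $\mathbf m=r\times(\mathbf j-\mu\nu)$. By (2), $U$ vanishes on $H$. It then vanishes on the unit sphere by analyticity, outside that sphere by the maximum principle, and on the whole exterior of $\Sigma$ by analyticity.

By (5) and (3), $\int\nabla u\cdot(r\times d\mathbf j)=0$ for every $u\in\mathcal N$. Transparency extends this to harmonic polynomials, and hence to $u=|s-\cdot|^{-1}$ for $|s|=1$. So the radial field of $\mathbf j$ is zero. That of $\mu\nu$ is zero too, since $U=0$.

*Part (iii).* Let $\Sigma$ be transparent. By Lemma 6.3, the functionals $L_{\theta_k}$ are independent on $\mathcal N$, which provides the $u_k$. Let $\mathcal N'$ be their common kernel. A functional vanishes on $\mathcal N'$ only if it agrees on $\mathcal N$ with a combination of the $L_{\theta_k}$. By Lemma 6.3 again, $L_\theta$ does not vanish on $\mathcal N'$ when $d(\theta)>0$.

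Consider the four-dimensional manifold of tangential pairs, and let $(\dot r,\dot\eta)$ be a tangent vector to it at $\theta_k$. The corresponding derivative of $L_\theta u$ is

$$(\dot r\times\eta_k+r_k\times\dot\eta)\cdot\nabla u(r_k)+\dot r^T\nabla^2u(r_k)(r_k\times\eta_k).$$

Suppose that this vanishes on $\mathcal N'$. The symmetric part of $\dot r(r_k\times\eta_k)^T$ has rank at most two, and by Lemma 6.3 it is a multiple of $I$. So $\dot r=0$. Lemma 6.3 then makes $r_k\times\dot\eta$ parallel to $r_k\times\eta_k$. Since $\dot\eta$ is now orthogonal to both $r_k$ and $\eta_k$, we get $\dot\eta=0$.

Consequently there are four functions $v_i\in\mathcal N'$ for which $\theta\mapsto(L_\theta v_i)_i$ has an invertible differential at $\theta_k$. They give the inequality in (C3) near $(r_k,\pm\eta_k)$. The rest of $\Theta$ is compact, and finitely many further members of $\mathcal N'$ cover it.

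By (i), it remains to show that (C3) is an open condition. For a nearby surface, solve the Dirichlet problems with the same polynomials $f$. Then restore the equalities in (C3) by subtracting small combinations of the new $u_k$. Each $v_i$ changes little in $C^2$ on a neighborhood of $\Xi$. The change in $L_\theta v_i$ thus has a small Lipschitz constant and vanishes where $d(\theta)=0$. So the inequality persists with $c/2$. ∎

**Proof of Corollary 3.1.** By linearity, consider a current $\mathbf j$ of the stated form with zero scalp potential and zero exterior field. Let $Q_k$ be its dipole moment at $r_k$.

The potential $V$ has zero Cauchy data on the insulated scalp. Unique continuation through the successive layers gives $V=0$ outside $\bar\Omega$. The magnetic field $B$ is then harmonic outside $\bar\Omega$, so it vanishes there too. In suitable units, and in the sense of compactly supported distributions,

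$$\mathbf j=\operatorname{curl}B+\sigma\nabla V,\qquad\operatorname{div}B=0,$$

where $\sigma$ is the constant inner conductivity.

For any point $c$ and any harmonic polynomial $p$, the field $(r-c)\times\nabla p$ is divergence free and its curl is a gradient. It is therefore annihilated by $\mathbf j$. So the function $U$ of the measure $\mathbf m=(r-c)\times\mathbf j$ vanishes near infinity, and hence in the exterior of $\Sigma$. Let $\mathcal N_c$ be the space $\mathcal N$ formed with $c$ as the origin. By (5) and (3),

$$\sum_k\big((r_k-c)\times Q_k\big)\cdot\nabla u(r_k)=0\qquad(u\in\mathcal N_c).$$

A closed surface other than a sphere has at most one axis of revolution. Choose three non-collinear centers $c$, off that axis if there is one. For almost all locations, Theorem 3.1 gives $(r_k-c)\times Q_k=0$ for all three centers, and so $Q_k=0$. This proves (i).

For (ii), fix three non-collinear centers. The proof of Theorem 3.2(i) applies to any origin, so the surfaces that are transparent for all three form a dense $G_\delta$ set. For these surfaces, Lemma 6.3 gives $Q_k=0$ at arbitrary locations. ∎

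**Proof of Theorem 3.3.** We work on the event $\mathcal A_n$. If $w^T\mathbf x(\theta_k)=1$, then $\operatorname{var}(w^T\mathbf S)\ge\gamma_*$ by (C2)(c). Hence (4) gives $\hat P(\theta_k)\ge\gamma_*$, and $r_k\in D_n$.

Fix $u\in\mathcal N$. Its gradient is Lipschitz on $\bar\Omega$, so (3) gives $|L_\theta u|\lesssim\delta$ on $\mathcal B_\delta$. By Lemma 6.1 and (C2)(b), the weight $w=w(u)$ satisfies

$$\sup_{\theta\in\Theta}|w^T\mathbf x(\theta)-L_\theta u|\lesssim e_n,\qquad\operatorname{var}(w^T\mathbf Z)+(1+\lambda)|w|^2\lesssim e_n^2.\tag{8}$$

Suppose now that $L_{\theta_k}u=0$ for all $k$. Then (4) and (8) give $w^T\hat C_\lambda w\lesssim e_n^2$. By the definition of $\hat P$, we also have $(w^T\mathbf x(\theta))^2\hat P(\theta)\le w^T\hat C_\lambda w$. Therefore, for every $0<h\le\gamma_*$,

$$\hat P(\theta)\ge h\quad\text{implies}\quad|L_\theta u|\lesssim e_n/\sqrt h.\tag{9}$$

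For (i), apply (9) to the two functions in (7). On a compact set $K\subset\Xi\setminus\mathcal Z$, the quantity $|L_\theta u|+|L_\theta v|$ is bounded below uniformly in the orientation. So $D_n\cap K$ is empty once $e_n^2/h_n$ is small. We can choose $K$ so that $\Xi\setminus K$ has arbitrarily small volume.

For (ii), apply (9) to the functions $v_i$ of (C3). This gives

$$\hat P(\theta)\ge h\quad\text{implies}\quad d(\theta)\le Ae_n/\sqrt h.\tag{10}$$

Take $h=h_n$. ∎

**Proof of Theorem 3.4.** On $\mathcal A_n$ and for large $n$, Theorem 3.3(ii) splits $D_n$ into $q$ nonempty sets. They have diameter $o(b_n)$, and their mutual distances are bounded below. So $\hat q=q$. Since $\hat P(\hat\theta_k)\ge\hat P(\theta_k)\ge\gamma_*$, (10) with $h=\gamma_*$ gives the bound on the location and orientation.

Now let $\beta_k$ be uncorrelated with the other activity. Its residual variance is $\gamma_k$, so $\hat\gamma_k\ge\hat P(\theta_k)\ge\gamma_k$. Take $w=w(u_k)$, with $u_k$ from (C3). By (8), its gains at $\theta_k$ and at $\hat\theta_k$ are both $1+O(e_n)$. The weight $w'=w/(w^T\mathbf x(\hat\theta_k))$ is admissible at $\hat\theta_k$, and (4) and (8) give

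$$\gamma_k\le\hat\gamma_k\le w'^T\hat C_\lambda w'\le\gamma_k+O(e_n).$$

This is the bound on the power.

Write $\hat w=\hat w(\hat\theta_k)$. The vector $\hat C_\lambda\hat w$ is parallel to $\mathbf x(\hat\theta_k)$, so it is orthogonal to $w'-\hat w$. Hence

$$(w'-\hat w)^T\hat C_\lambda(w'-\hat w)=w'^T\hat C_\lambda w'-\hat\gamma_k=O(e_n).$$

Thus the empirical mean square of $\hat\beta_k-w'^T\mathbf Y$ is $O(e_n)$. Finally,

$$w'^T\mathbf Y-\beta_k=(w'^T\mathbf x(\theta_k)-1)\beta_k+w'^T(\mathbf Y-\mathbf x(\theta_k)\beta_k).$$

The first term has empirical mean square $O_p(e_n^2)$. By (C4), the sample second moment matrix of $\mathbf Y-\mathbf x(\theta_k)\beta_k$ is within $o_p(1+\lambda)$ of its covariance in operator norm. So by (8), the second term also has empirical mean square $O_p(e_n^2)$. ∎

**Proof of Theorem 3.5.** Put $E_w=\nabla u_w\times r$, so that $w^T\mathbf x(r,\eta)=\eta\cdot E_w(r)$. The components of $E_w$ are harmonic. The Gaussian conditional variance formula gives $R_n=(\gamma_1^{-1}+P_n^{-1})^{-1}$, where

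$$P_n(\Sigma)=\min\Big\{\int_\Sigma(E_w\cdot\nu)^2+|w|^2:\ \eta_1\cdot E_w(r_1)=1\Big\}.$$

For each $n$, $R_n$ is continuous in $\Sigma$. So the sets $\{\Sigma:R_n(\Sigma)>ja_n\text{ for some }n\ge j\}$ are open. To show that they are dense, fix $\Sigma$ and an integer $l\ge1$. It suffices to construct surfaces $\Sigma_n\to\Sigma$ in $C^l$ with

$$P_n(\Sigma_n)\gtrsim(\log n)^{-6(l+1)}.$$

Let $M=\log n$ and $\rho=M^{-3}$, and let $\{y_i\}$ be a maximal $\rho$-separated subset of $\Sigma$. Take a nonzero smooth radial function $\chi\ge0$ supported in $\{|z|\le1/3\}$. Define

$$\varphi(y)=\rho^{l+1}\sum_i\chi\Big(\frac{y-y_i}\rho\Big),\qquad\Sigma_n=\{y-\varphi(y)\nu(y):y\in\Sigma\}.$$

The bumps have disjoint supports, so $\|\varphi\|_{C^l}=O(\rho)$.

Let $w$ be admissible. We may assume $|w|\le1$, since otherwise its cost exceeds one. Write $E=E_w$ and $A=\max_{\bar\Omega}|E|$, so that $A\ge1$. On a fixed centered ball containing $\bar\Omega$ in its interior, $|E|\lesssim\sqrt n$. So, in any fixed $C^p(\bar\Omega)$ norm, $E$ is within distance one of its Taylor polynomial of some degree $O(M)$. Markov's inequality on interior tangent balls then gives

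$$\sup_{\bar\Omega}|\nabla^pE|\lesssim AM^{2p}\qquad\text{for each fixed }p.\tag{11}$$

The maximum $A$ is attained on $\Sigma$. By (11), some $y_i$ therefore has $|E(y_i)|=(1-o(1))A$.

Parametrize $\Sigma$ near $y_i$ by the points $\rho z$ of its tangent plane, with $|z|\le1/2$. Let $g(z)$ be the normal component of $E$ on $\Sigma_n$ at the corresponding point, and let $E_T$ be the part of $E(y_i)$ tangent to $\Sigma$. The normal of $\Sigma_n$ is $\nu+\nabla_\Sigma\varphi+o(\rho^l)$. By (11) with $p=3l+1$, the function $E\cdot\nu$ on $\Sigma$ differs from a polynomial $\pi(z)$ of degree at most $3l$ by $O(AM^{-3l-1})=o(A\rho^l)$. Moving from $\Sigma$ to $\Sigma_n$ changes $E$ by $O(AM^2\rho^{l+1})=o(A\rho^l)$. Hence, uniformly in $w$ and $z$,

$$g(z)=\pi(z)+\rho^l\,E_T\cdot\nabla\chi(z)+o(A\rho^l).$$

If $|E_T|\le A/2$, then $|g|\ge A/2$ throughout the disc for large $n$. Suppose instead that $|E_T|>A/2$. A nonzero function with compact support inside the disc is not a polynomial. By compactness of the set of directions, the $L^2$ distance from $E_T\cdot\nabla\chi$ to the polynomials of degree at most $3l$ is therefore at least a constant times $|E_T|$.

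In both cases $\int g^2dz\gtrsim\rho^{2l}$. Thus the integral over $\Sigma_n$ in the definition of $P_n(\Sigma_n)$ is $\gtrsim\rho^{2l+2}=M^{-6(l+1)}$. Baire's theorem completes the proof. ∎
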